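\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\Ttil}{\widetilde{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
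\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rf}{R_T^{\mathrm{full}}}
\newcommand{\Rb}{R_T^{\mathrm{2bit}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Unif}{Unif}

\title{Contextual Bilateral Trade with Heavy Tails:\\When Two Bits Are as Good as Full Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker who posts a price to two traders sees only two bits: which of them was willing to sell. Known minimax rates for contextual bilateral trade charge a polynomial penalty for this restriction, and another for heavy-tailed valuations. We show that both penalties can vanish when the noise varies less with the context than the market value does.
Let the market value be $\beta$-H\"older in dimension $d$, and let the noise have an unknown context-independent law with bounded density and finite $p$-th moment, $p\in(1,2]$. The minimax regret is then $\Ttil(T^{d/(2\beta+d)}+T^{(2-p)/p})$ under full feedback, which answers a question of Zhao (2026), and $\Ttil(T^{d/(2\beta+d)}+T^{p/(3p-2)})$ under two-bit feedback. So when $d/\beta\ge p/(p-1)$, two bits with infinite-variance noise attain the rate of full feedback with Gaussian noise.
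For linear market values the two-bit rate is $\Ttil(T^{p/(3p-2)}+d^{2/3}T^{1/3})$. Already for bounded valuations, these results replace the known rates $T^{(d+2)/(d+4)}$ and $\sqrt{dT}$ by $\sqrt T+T^{d/(d+2)}$ and $\sqrt T+d^{2/3}T^{1/3}$.
For context-dependent noise whose density is bounded below near zero, we find both minimax rates in terms of the smoothness of a single function, the probability that a trader sells at the market value.
Finally, for context-independent noise we determine the whole frontier of adaptation under two-bit feedback: unknown smoothness is free, while an unknown moment order has a polynomial price.
The upper bounds allow adversarial contexts. They come from a primal--dual scheme that learns from the rounds in which the broker exploits.
\end{abstract}

\section{Introduction}\label{sec:intro}

In repeated brokerage, two traders arrive in each round and a broker posts a price. If the price falls between their private valuations, the trader with the lower valuation sells to the other. In the contextual model of Bachoc, Cesari and Colomboni~\cite{bcc-param,bcc-nonparam}, both valuations are centered perturbations of a market value $m(x_t)$, and the price that maximizes the expected gain from trade is $m(x_t)$ itself. The broker therefore has to learn a conditional mean.

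Two things make a mean hard to learn. The first is limited feedback. A posted price reveals only which traders would sell, and recovering a mean from such bits requires posting bad prices. For Lipschitz $m$, this raises the minimax regret from $T^{d/(d+2)}$ to $T^{(d+2)/(d+4)}$~\cite{bcc-nonparam}. The second is heavy tails. Zhao~\cite{zhao} showed that with only $p$ finite moments, the full-feedback regret for $\beta$-H\"older $m$ rises from $T^{1-2/(2+d/\beta)}$ to $T^{1-2/(q+d/\beta)}$, where $q=p/(p-1)$.

Both lower bounds give each small region of the context space its own noise law. Zhao asked whether the heavy-tailed rate remains minimax when a single unknown law serves all contexts \cite[Q5]{zhao}. The same paper proves that adaptation to unknown tails is free under full feedback, and argues by comparison with bandits that exploration is what makes adaptation costly. This leaves two questions. \emph{What do heavy tails and posted prices cost when the noise law is shared across contexts? And what does adaptation cost a broker who must explore?}

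Our answers rest on the \emph{seller share} $\tau(x)$, the expected fraction of traders who would sell at the price $m(x)$. A broker who knew $\tau$ could learn without posting bad prices, by lowering the price when too many traders sell and raising it when too few do. Exploration is then needed mainly to calibrate $\tau$, which for a shared noise law is one number. The difficulty is that $\tau$ is defined through the unknown $m$, and contexts need never repeat.

We learn the two together. Let $\delta$ be the pricing error, $\Delta$ the excess of sellers that it causes, and $e$ the error in the broker's estimate of $\tau$. We move the price against a signal with mean $\Delta-e$, and we move the estimate of $\tau$ against a signal with mean $\delta-\lambda(\Delta-e)$. If the noise densities are at most $L$ and $\lambda\le1/L$, then
\[
 \delta\,(\Delta-e)+e\,\bigl(\delta-\lambda(\Delta-e)\bigr)
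 =\delta\Delta-\lambda e\Delta+\lambda e^2
 \ \ge\ \tfrac12\delta\Delta+\tfrac\lambda2e^2 .
\]
The cross term $e\delta$ cancels, and $\delta\Delta$ controls the lost gain from trade. The first signal is bounded and arrives in every round. Only the second involves the tails, and it feeds a low-dimensional learner.

This gives four contributions, each with matching upper and lower bounds up to logarithmic factors.
\textbf{(C1)} For linear $m$ and context-independent noise, we find the joint dependence of the regret on $d$ and $T$ under both kinds of feedback (Theorem~\ref{thm:param}).
\textbf{(C2)} For H\"older $m$ of any order and context-independent noise, the regret is the Gaussian full-feedback rate plus the regret of the problem without contexts (Theorem~\ref{thm:nonparam}). This answers Zhao's question, and shows that two bits can match full feedback.
\textbf{(C3)} For context-dependent noise that is regular at zero, the smoothness of $\tau$ interpolates between these rates and the known ones (Theorem~\ref{thm:share}).
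\textbf{(C4)} For context-independent noise, we describe all rates that one two-bit algorithm can attain simultaneously over $(p,\beta)$ (Theorem~\ref{thm:adapt}).

\subsection{Related work}\label{sec:related}

\textbf{Bilateral trade.}
The regret analysis of bilateral trade goes back to Cesa-Bianchi et al.~\cite{cccfl}, and its brokerage form to Boli\'c, Cesari and Colomboni~\cite{bolic}. The closest works are \cite{bcc-param,bcc-nonparam,zhao}. The two-bit algorithms of \cite{bcc-param,bcc-nonparam} discard the feedback of exploitation rounds. They are optimal in their own model, where the noise law may change arbitrarily; our faster rates use the extra structure of the noise. When the objective is trading volume, the optimal price is a median, and two bits are known to suffice for fast rates without contexts~\cite{volume}. Contextual trade with fixed buyer and seller roles \cite{gaucher,coccia} is a different problem, with different optimal prices and rates.

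\textbf{Robust regression and one-bit estimation.}
Median regression attains Gaussian nonparametric rates without moment conditions~\cite{bcz}. It is also classical that, with identically distributed asymmetric errors, robust regression biases only the intercept~\cite{carroll}, which can be corrected in a second step~\cite{wang}. The full-feedback halves of Theorems~\ref{thm:param} and~\ref{thm:nonparam} are online versions of this principle. For a single distribution, Lau and Scarlett~\cite{lau} show that threshold queries estimate a heavy-tailed mean at the unquantized rate. Our exploratory prices serve the same purpose.

\textbf{Adaptation.}
Polynomial costs of adaptation are known in bandits, for unknown smoothness \cite{locatelli,hadiji} and for unknown moments~\cite{genalti}. Describing the attainable rates by a one-parameter family follows Hadiji~\cite{hadiji}.

\textbf{Tools that we borrow.}
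Tracking a quantile from binary responses is the Robbins--Monro idea~\cite{rm}, and the term $\lambda(\Delta-e)$ is analogous to the augmentation of a Lagrangian~\cite{rockafellar}. We use truncated means~\cite{bcl}, the online Newton step~\cite{hak}, the multi-rate Prod algorithm~\cite{gse}, online chaining~\cite{gg} and Assouad's method~\cite{tsybakov}. Proposition~\ref{prop:tail} combines the mixture construction of~\cite{zhao} with the costly informative prices of \cite{bolic,bcc-nonparam}. The new ingredients are the coupling of the price with the seller share, the reweighting of exploration rounds that gives $d^{2/3}T^{1/3}$, and the instances showing that this term is necessary.

\section{Setup and the Seller Share}\label{sec:setup}

In round $t=1,\dots,T$ the broker sees a context $x_t$, which may depend arbitrarily on earlier rounds. The valuations are $V_t=m(x_t)+\xi_t$ and $W_t=m(x_t)+\zeta_t$, and we normalize $|m|\le1$. The broker posts a price $P_t\in\R$, using $x_t$, past observations and internal randomization. Under \emph{full feedback} it then observes $(V_t,W_t)$. Under \emph{two-bit feedback} it observes only $\ind\{V_t\le P_t\}$ and $\ind\{W_t\le P_t\}$. With $g(P,v,w)=|v-w|\,\ind\{v\wedge w\le P\le v\vee w\}$, the regret is
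\[
 R_T=\E\sum_{t=1}^T\bigl[g(m(x_t),V_t,W_t)-g(P_t,V_t,W_t)\bigr].
\]

\begin{assumption}[Bounded densities and finite $p$-th moments]\label{ass:noise}
Given the past, $x_t$ and the broker's randomization, $\xi_t$ and $\zeta_t$ are independent, with laws that depend only on $x_t$. These laws have mean zero, densities at most $L$, and $p$-th absolute moments at most $\sigma^p$, where $p\in(1,2]$.
\end{assumption}

\noindent This assumption is in force throughout, and we put $q=p/(p-1)\ge2$. The noise is \emph{context-independent} if the two laws do not depend on $x_t$. They are still unknown, may differ from each other, and may be asymmetric. Define the average distribution function and the seller share by
\[
 F_x(s)=\tfrac12\Pr(\xi_t\le s\mid x_t=x)+\tfrac12\Pr(\zeta_t\le s\mid x_t=x),
 \qquad \tau(x)=F_x(0).
\]

For $b\in(0,\infty)$, let $\cH^b$ consist of the functions on $[0,1]^d$ whose derivatives up to order $\lceil b\rceil-1$ are bounded by $L_H$, those of top order being H\"older with exponent $b+1-\lceil b\rceil$ and constant $L_H$. Let $\cH^0$ contain all measurable functions, and let $\cH^\infty$ contain only the constants.

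\begin{assumption}[Smooth market value]\label{ass:m}
Contexts lie in $[0,1]^d$, and $m\in\cH^\beta$ for some $\beta\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Smooth seller share]\label{ass:tau}
$\tau\in\cH^\alpha$ for some $\alpha\in[0,\infty]$.
\end{assumption}

\begin{assumption}[Regularity at zero]\label{ass:reg}
For some $c_0>0$ and every $x$, $F_x'\ge c_0$ almost everywhere on $[-c_0,c_0]$.
\end{assumption}

\noindent Only Theorem~\ref{thm:share} uses the last two assumptions. The seller share is constant for context-independent noise. It stays constant if that noise is multiplied by an arbitrary positive function of the context, and it is constant for all conditionally symmetric noise.

\smallskip\noindent\textbf{Conventions.}
We write $\Rf$ and $\Rb$ for the minimax regret over the class under discussion. Lower bounds assume the nondegeneracy conditions $L\ge2$, $\sigma\ge3$, $L_H\ge1$ and $c_0\le1/4$, and they use i.i.d.\ contexts. The symbols $\Otil$ and $\Ttil$ hide powers of $\log T$ and constants that depend on the class parameters. Since the constants absorb any bounded horizon, we take $T$ large. We write $\clip_a$ for projection onto $[-a,a]$.

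\section{Main Results}\label{sec:results}

Let $r_x(\delta)$ be the expected regret of the price $m(x)+\delta$ at context $x$. The identity below and the bound $L\delta^2$ are known \cite{bcc-param,zhao}. We rely mainly on the first of the three bounds, because its factor $F_x(\delta)$ is the mean of the feedback.

\begin{lemma}[Regret is bounded by the excess of sellers]\label{lem:regret}
For all $x$ and $\delta$,
\[
 0\le r_x(\delta)=2\int_0^\delta sF_x'(s)\,ds
 \le\min\bigl\{\,2\delta\,(F_x(\delta)-\tau(x)),\ L\delta^2,\ 2\sigma\,\bigr\}.
\]
\end{lemma}

\begin{proof}
Almost surely, the first trader gains $(\xi-\delta)_+\ind\{\zeta\le\delta\}+(\delta-\xi)_+\ind\{\zeta>\delta\}$. By independence and centering, this has mean $\E(\delta-\xi)_+-\delta\Pr(\zeta\le\delta)$. The mean is locally Lipschitz in $\delta$. Its a.e.\ derivative is $\Pr(\xi\le\delta)-\Pr(\zeta\le\delta)-\delta f_\zeta(\delta)$, where $f_\zeta$ is the density of $\zeta$. Adding the same expression for the second trader gives $-2\delta F_x'(\delta)$, which proves the identity. The three bounds follow from $|s|\le|\delta|$, from $F_x'\le L$, and from $\int|s|F_x'(s)\,ds\le\sigma$.
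\end{proof}

\begin{theorem}[Parametric]\label{thm:param}
Let $m(x)=\clip_1(x^\top\phi)$ with $x,\phi\in[-1,1]^d$ and $1\le d\le T$, and let the noise be context-independent. Then, with hidden constants independent of $d$,
\[
 \Rf=\Ttil\bigl(T^{(2-p)/p}+d\bigr),\qquad
 \Rb=\Ttil\bigl(T^{p/(3p-2)}+d^{2/3}T^{1/3}\bigr).
\]
\end{theorem}

\noindent The clipping only enforces $|m|\le1$. It is inactive in the linear model of~\cite{bcc-param} and in our lower bounds.

\begin{theorem}[Nonparametric]\label{thm:nonparam}
Under Assumption~\ref{ass:m} with context-independent noise,
\[
 \Rf=\Ttil\bigl(T^{d/(2\beta+d)}+T^{(2-p)/p}\bigr),\qquad
 \Rb=\Ttil\bigl(T^{d/(2\beta+d)}+T^{p/(3p-2)}\bigr).
\]
The two-bit rate is the same over the larger class of all noise with constant seller share.
\end{theorem}

\begin{theorem}[Context-dependent noise]\label{thm:share}
Under Assumptions~\ref{ass:m}--\ref{ass:reg}, put $\bar\alpha=\max\{\alpha,\beta\}$ and $\kappa=q+d/\bar\alpha$. Then
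\[
 \Rf=\Ttil\bigl(T^{d/(2\beta+d)}+T^{1-2/\kappa}\bigr),\qquad
 \Rb=\Ttil\bigl(T^{d/(2\beta+d)}+T^{1-2/(\kappa+2)}\bigr).
\]
\end{theorem}

\noindent Note that $(2-p)/p=1-2/q$, that $p/(3p-2)=1-2/(q+2)$, and that $d/(2\beta+d)=1-2/(2+d/\beta)$. Comparing denominators gives two sharp thresholds.

\begin{corollary}[When tails and feedback are free]\label{cor:free}
In Theorem~\ref{thm:share}, and in Theorem~\ref{thm:nonparam} with $\bar\alpha=\infty$:
\begin{enumerate}
\item[(i)] the full-feedback exponent equals the Gaussian exponent $d/(2\beta+d)$ if and only if $d/\beta-d/\bar\alpha\ge q-2$;
\item[(ii)] the two-bit exponent equals the full-feedback exponent if and only if $d/\beta-d/\bar\alpha\ge q$.
\end{enumerate}
\end{corollary}

\begin{remark}[Rate comparison]\label{rem:rates}
Logarithmic factors are omitted, and $\mathsf G=T^{d/(2\beta+d)}$.
{\small
\begin{center}
\begin{tabular}{@{}llccl@{}}
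\toprule
Market value & Noise & Full feedback & Two bits & \\
\midrule
Linear & arbitrary, bounded & $d$ & $\sqrt{dT}$ & \cite{bcc-param}\\
Linear & context-independent & $d+T^{1-2/q}$ & $d^{2/3}T^{1/3}+T^{1-2/(q+2)}$ & Thm~\ref{thm:param}\\
Lipschitz & arbitrary, bounded & $T^{d/(d+2)}$ & $T^{(d+2)/(d+4)}$ & \cite{bcc-nonparam}\\
H\"older, $\beta\le1$ & arbitrary & $T^{1-2/(q+d/\beta)}$ & & \cite{zhao}\\
H\"older & context-independent & $\mathsf G+T^{1-2/q}$ & $\mathsf G+T^{1-2/(q+2)}$ & Thm~\ref{thm:nonparam}\\
H\"older & regular, $\tau\in\cH^\alpha$ & $\mathsf G+T^{1-2/\kappa}$ & $\mathsf G+T^{1-2/(\kappa+2)}$ & Thm~\ref{thm:share}\\
\bottomrule
\end{tabular}
\end{center}}
\noindent For example, let $p=3/2$, $\beta=1$ and $d=3$. With arbitrary noise, even full feedback forces regret $T^{2/3}$. With context-independent noise, two bits give $T^{3/5}$. Our upper bounds also apply when valuations and prices must lie in $[0,1]$, since moving a price to the nearest point of $[0,1]$ almost surely changes neither the bits nor the gain.
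\end{remark}

\begin{remark}[Two-bit feedback does feel the tails]
Remark~2.5 of~\cite{zhao} states that the two-bit rate $\Otil(\sqrt{LdT})$ persists without finite variance, because the observations are bounded. This fails for every $p<2$: by Theorem~\ref{thm:param}, the exponent is $p/(3p-2)>1/2$ already for $d=1$. The theorems of~\cite{zhao} do not rely on that remark.
\end{remark}

Our last result concerns algorithms that do not know the class. For $n\in[1,T/2]$, put
\[
 \Phi_n(p,\beta)=n+T\,n^{-2(p-1)/p}+T^{d/(2\beta+d)}.
\]

\begin{theorem}[The frontier of adaptation]\label{thm:adapt}
Consider the context-independent classes of Theorem~\ref{thm:nonparam}.
\begin{enumerate}
\item[(i)] Under full feedback, one algorithm with inputs $(d,T)$ has regret $\Otil(\Rf)$ on every class.
\item[(ii)] Under two-bit feedback, for each $n\in[1,T/2]$, one algorithm with inputs $(d,T,n)$ has regret $\Otil(\Phi_n(p,\beta))$ on every class.
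\item[(iii)] For every two-bit algorithm and horizon there is a single $n\in[1,T/2]$ such that the worst-case regret of the algorithm is $\Omega(\Phi_n(p,\beta))$ on every nondegenerate class.
\end{enumerate}
\end{theorem}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:param}}\label{sec:param}

We describe the algorithm in the generality needed for all our theorems. Steps~1--3 analyze the learner of the seller share. Step~4 couples it to the learner of the price. Steps~5 and~6 choose the latter and tune the amount of exploration.

\smallskip\noindent\textbf{Algorithm.}
The inputs are a number $\Lambda\ge\max\{4,L,\sigma\}$, a $D$-dimensional space $\cG$ of bounded functions of the context, and an exploration budget $n$, with $1\le D\le n\le T/2$. Set
\[
 \gamma=\frac nT,\quad \lambda=\frac1{8\Lambda},\quad A=4\Lambda T,\quad \ell=\log(1+A),\quad
 k(s)=\frac{\ind\{|s|\le A\}}{2\ell\,(1+|s|)}.
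\]
The function $k$ is a probability density. We also fix a weight $\omega\in\{0,\sqrt\gamma\}$ and a \emph{price learner}, which proposes $u_t\in[-6,6]$ after seeing $x_t$ and then receives a linear loss $u\mapsto y_tu$.

By Auerbach's lemma, $\cG$ has a basis $\psi=(\psi^1,\dots,\psi^D)$ with $\|\psi^i\|_\infty=1$ and $\max_i|\vartheta^i|\le\|\vartheta^\top\psi\|_\infty$ for all $\vartheta\in\R^D$. Put $\mathcal K=\{\vartheta:\|\vartheta^\top\psi\|_\infty\le2\}$, $\psi_t=\psi(x_t)$ and $M_t=\mathrm{Id}+\sum_{s\le t}\psi_s\psi_s^\top$. Start from $\vartheta_1=0$ and $a_1=1$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Obtain $u_t$ from the price learner, and set the target $\hat\tau_t=\vartheta_t^\top\psi_t$.
\item Draw $I_t\sim\mathrm{Bernoulli}(\gamma)$ and $S_t\sim k$ independently. Let $B_t\in\{0,\frac12,1\}$ be the fraction of the two valuations that are at most $u_t+I_tS_t$. Under two-bit feedback, post $u_t+I_tS_t$. Under full feedback, post $u_t$ and compute $B_t$ from the valuations.
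\item Send the price learner $y_t=(1-I_t+\omega I_t/\gamma)B_t-\hat\tau_t$.
\item Estimate the pricing error, and update the truncation level:
\[
 X_t=I_t\,\frac{B_t-\ind\{S_t\ge0\}}{k(S_t)},\quad U_t=\ind\{|X_t|>a_t\},\quad
 \hat\delta_t=\frac{(1-U_t)X_t}{\gamma},\quad a_{t+1}=a_t\exp(U_t/D).
\]
\item Put $h_t=\hat\delta_t-\lambda y_t$. Let $\vartheta_{t+1}$ be the projection of $\vartheta_t-\lambda^{-1}h_tM_t^{-1}\psi_t$ onto $\mathcal K$ in the norm $\|v\|_{M_t}=(v^\top M_tv)^{1/2}$.
\end{enumerate}

\smallskip
Let $\E_t$ denote expectation given the past and $x_t$. Write
\[
 \delta_t=u_t-m(x_t),\qquad \cE=\E\sum_{t=1}^Tr_{x_t}(\delta_t),\qquad Q=T(D/n)^{2/q}.
\]
Then $Q\ge\max\{D,T^{1-2/q}\}$. By Lemma~\ref{lem:regret},
\begin{equation}\label{eq:split}
 R_T=\cE\ \text{ under full feedback},\qquad R_T\le\cE+2\sigma n\ \text{ under two-bit feedback}.
\end{equation}
So it suffices to bound $\cE$. Below, $\lesssim$ hides a factor $C(\Lambda\log T)^C$. The constant $C$ is absolute in this section, and may depend on $(\alpha,\beta,d,L_H)$ in the next.

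The signal sent to the price learner has mean
\begin{equation}\label{eq:Psi}
 \E_ty_t=\Psi_{x_t}(\delta_t)-\hat\tau_t,\qquad
 \Psi_x(\delta):=(1-\gamma)F_x(\delta)+\omega\int F_x(\delta+s)\,k(s)\,ds.
\end{equation}
The function $\Psi_x$ is nondecreasing and $2\Lambda$-Lipschitz, with values in $[0,2]$. Since $|\hat\tau_t|\le2$ and $\omega^2\le\gamma$, we have $\E_ty_t^2\le12$. Moreover $|y_t|\le3$ if $\omega=0$, and $|y_t|\le3/\sqrt\gamma$ if $\omega=\sqrt\gamma$.

\smallskip\noindent\textbf{Step 1: An exploratory price measures the pricing error.}
With $\nu=6\Lambda\ell$, we claim that
\begin{equation}\label{eq:probe}
 \E_t|X_t|^p\le\gamma\nu^p,\qquad |\gamma^{-1}\E_tX_t-\delta_t|\le\nu T^{-1/q}.
\end{equation}
Put $\iota(z,s)=\ind\{z\le s\}-\ind\{s\ge0\}$. When $I_t=1$, the variable $X_t$ is the average of $\iota(z,S_t)/k(S_t)$ over $z=V_t-u_t$ and $z=W_t-u_t$. The function $\iota(z,\cdot)$ equals $-\operatorname{sign}(z)$ between $0$ and $z$, and vanishes elsewhere. Hence, for fixed $z$ and $S\sim k$,
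\[
 \E\frac{\iota(z,S)}{k(S)}=-\clip_A(z),\qquad
 \E\Bigl|\frac{\iota(z,S)}{k(S)}\Bigr|^p\le\int_0^{|z|}\bigl(2\ell(1+s)\bigr)^{p-1}ds\le(2\ell)^{p}(1+|z|)^p.
\]
Both choices of $z$ have conditional mean $-\delta_t$. Since $|\delta_t|\le7$, they satisfy $\E_t(1+|z|)^p\le(8+\sigma)^p\le(3\Lambda)^p$. Convexity now gives the first claim. The second follows from $\E_t|z-\clip_A(z)|\le A^{1-p}(3\Lambda)^p\le3\Lambda T^{1-p}$ and $p-1\ge1/q$.

\smallskip\noindent\textbf{Step 2: The truncation level tunes itself.}
Markov's inequality gives $a_t^p\,\E_tU_t\le\gamma\nu^p$. Since $\exp(p/D)-1\le7/D$, it follows that $\E_t[a_{t+1}^p-a_t^p]\le7\gamma\nu^p/D$. Summing over $t$, and then using Jensen's inequality,
\begin{equation}\label{eq:level}
 \E a_{T+1}^p\le\frac{8\nu^pn}{D},\qquad \E\sum_tU_t=D\,\E\log a_{T+1}\le D\log(8\nu^2T).
\end{equation}
Let $b_t=\E_t\hat\delta_t-\delta_t$ be the bias. By \eqref{eq:probe} and H\"older's inequality,
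\[
 |b_t|\le\nu T^{-1/q}+\gamma^{-1}\E_t[|X_t|U_t]\le\nu T^{-1/q}+\nu\,(\E_tU_t/\gamma)^{1/q}.
\]
The map $v\mapsto v^{2/q}$ is concave, so
\begin{equation}\label{eq:bias}
 \E\sum_tb_t^2\le2\nu^2T^{1-2/q}+2\nu^2T\Bigl(\frac{\E\sum_tU_t}{n}\Bigr)^{2/q}\lesssim Q.
\end{equation}

\smallskip\noindent\textbf{Step 3: Regret of the target.}
Fix $\bar\tau\in\cG$ with $\|\bar\tau\|_\infty\le2$. Put $e_t=\hat\tau_t-\bar\tau(x_t)$ and $w_t=\psi_t^\top M_t^{-1}\psi_t$. Lemma~\ref{lem:ons} in the appendix gives, on every sample path,
\[
 \sum_t\Bigl(h_te_t-\frac\lambda2e_t^2\Bigr)\le2\lambda D+\frac1{2\lambda}\sum_tw_th_t^2,
 \qquad \sum_tw_t\le D\log(1+T).
\]
By \eqref{eq:probe}, $\E_t\hat\delta_t^2\le\gamma^{-1}\nu^pa_t^{2-p}$. The weight $w_t$ is determined by the past and $x_t$, and $a_t\le a_{T+1}$. As $2-p\le p$, Jensen's inequality and \eqref{eq:level} give
\[
 \E\sum_tw_t\hat\delta_t^2\le\frac{\nu^pD\log(1+T)}{\gamma}\,\E a_{T+1}^{2-p}
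 \lesssim\frac{DT}{n}\Bigl(\frac nD\Bigr)^{2/p-1}=Q.
\]
Also $\E\sum_tw_ty_t^2\lesssim D\le Q$. Therefore
\begin{equation}\label{eq:dual}
 \E\sum_t\Bigl(h_te_t-\frac\lambda2e_t^2\Bigr)\lesssim Q.
\end{equation}

\smallskip\noindent\textbf{Step 4: Coupling the two learners.}
Let $f$ be any function with $\|f-m\|_\infty\le\eps$, and suppose that $\sup_x|\bar\tau(x)-\Psi_x(0)|\le\rho$. Put
\[
 \Delta_t=\Psi_{x_t}(\delta_t)-\Psi_{x_t}(0),\qquad c_t=f(x_t)-m(x_t),\qquad c_t'=\bar\tau(x_t)-\Psi_{x_t}(0).
\]
We drop the index $t$ for one computation. By \eqref{eq:Psi}, $\E_ty_t=\Delta-e-c'$ and $\E_th_t=\delta+b-\lambda(\Delta-e-c')$. Also $u_t-f(x_t)=\delta-c$. The terms $\pm e\delta$ cancel in the sum
\[
 \E_t\bigl[y_t(u_t-f(x_t))+h_te_t\bigr]
 =\delta\Delta+\lambda e^2-\lambda e\Delta-c\Delta+(b+c+\lambda c')e+cc'-c'\delta.
\]
Young's inequality gives
\[
 \lambda|e\Delta|\le\frac{\lambda e^2}4+\lambda\Delta^2,\quad
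 |c\Delta|\le\lambda\Delta^2+\frac{c^2}{4\lambda},\quad
 |(b+c+\lambda c')e|\le\frac{\lambda e^2}4+\frac3\lambda(b^2+c^2+c'^2),
\]
and $|cc'|\le(c^2+c'^2)/2$. Because $\Psi_x$ is nondecreasing and $2\Lambda$-Lipschitz, $\lambda\Delta^2\le\delta\Delta/4$. The sum is therefore at least
\[
 \tfrac12\delta\Delta+\tfrac\lambda2e^2-\tfrac4\lambda(b^2+\eps^2+\rho^2)-\rho|\delta|.
\]
Summing over $t$ and applying \eqref{eq:bias} and \eqref{eq:dual}, we obtain the main inequality of the paper:
\begin{equation}\label{eq:key}
 \frac12\,\E\sum_t\delta_t\Delta_t-\E\sum_ty_t\bigl(u_t-f(x_t)\bigr)-\rho\,\E\sum_t|\delta_t|
 \ \lesssim\ Q+T\eps^2+T\rho^2 .
\end{equation}
Its first term controls the regret. Indeed, both summands of $\Psi_x$ are nondecreasing and $1-\gamma\ge\frac12$, so Lemma~\ref{lem:regret} gives
\begin{equation}\label{eq:conv}
 \cE\le4\,\E\sum_t\delta_t\Delta_t.
\end{equation}

\smallskip\noindent\textbf{Step 5: A price learner that uses curvature.}
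A \emph{dictionary} is a countable family of functions $f$ with values in $[-1,1]$, with weights $\pi_f>0$ that sum to at most one. The complexity of $m$ at scale $\eps$ is
\[
 H(\eps)=1+\min\{\log(1/\pi_f):\|f-m\|_\infty\le\eps\}.
\]
Suppose that we know a number $\mu\in(0,1]$ such that
\begin{equation}\label{eq:curv}
 \delta\,(\Psi_x(\delta)-\Psi_x(0))\ge\mu\delta^2\ \text{ for all $x$ and $|\delta|\le2$},\qquad\text{and}\qquad \mu|y_t|\le3\ \text{ for all }t.
\end{equation}
Take as price learner the rule of Lemma~\ref{lem:prod} over the dictionary, with all learning rates equal to $\eta=\mu/192$. Then $|u_t|\le1$. For the function $f$ that attains $H(\eps)$,
\[
 \E\sum_ty_t(u_t-f(x_t))\le\frac{H(\eps)}\eta+12\eta\,\E\sum_t(u_t-f(x_t))^2
 \le\frac{H(\eps)}\eta+\frac\mu8\,\E\sum_t\delta_t^2+T\eps^2.
\]
Also $\rho|\delta_t|\le\mu\delta_t^2/8+2\rho^2/\mu$. By \eqref{eq:curv}, the two terms in $\delta_t^2$ use up at most half of the first term of \eqref{eq:key}. With \eqref{eq:conv}, we conclude that for every $\eps$,
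\begin{equation}\label{eq:fast}
 \cE\lesssim Q+T\eps^2+\frac{H(\eps)+T\rho^2}{\mu}.
\end{equation}

\smallskip\noindent\textbf{Step 6: Reweighted exploration supplies curvature.}
Let the noise be context-independent, with $F_x=F$. Let $\cG$ be the constants, and take $\omega=\sqrt\gamma$. Then $D=1$, and $\Psi_x(0)$ is a constant in $[0,2]$, so we may take $\rho=0$.

If $Z\sim F$, the integral in \eqref{eq:Psi} is the distribution function of $Z-S$, whose density at $\delta$ is $\E k(Z-\delta)$. For $|\delta|\le2$, Jensen's inequality gives
\[
 \E k(Z-\delta)\ge\frac1{2\ell}\Bigl(\E\frac1{1+|Z-\delta|}-\frac1{1+A}\Bigr)
 \ge\frac1{2\ell}\Bigl(\frac1{3+\sigma}-\frac1{4\Lambda}\Bigr)\ge\frac1{8\Lambda\ell}.
\]
So \eqref{eq:curv} holds with $\mu=\sqrt\gamma/(8\Lambda\ell)$, even if the noise has no mass near zero. Thus exploring with probability $\gamma$ buys curvature of order $\sqrt\gamma$ at constant variance. For any dictionary, \eqref{eq:fast} becomes
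\begin{equation}\label{eq:common}
 \cE\lesssim Tn^{-2/q}+T\eps^2+\sqrt{T/n}\;H(\eps).
\end{equation}

In the linear model, put equal weights on the functions $\clip_1(x^\top\phi)$ with $\phi$ in a grid of $[-1,1]^d$ of mesh $1/(dT)$. Then $H(1/T)\lesssim d$, so $\cE\lesssim Tn^{-2/q}+d\sqrt{T/n}$. Under full feedback take $n=T/2$. Under two-bit feedback take $n=\frac12\max\{T^{q/(q+2)},\,d^{2/3}T^{1/3}\}$. In both cases \eqref{eq:split} gives the stated bound. \qed

\section{Proof of the Upper Bounds in Theorems~\ref{thm:nonparam} and~\ref{thm:share}}\label{sec:nonparam}

We keep the algorithm of Section~\ref{sec:param} and vary its inputs. Put $\eps_T=T^{-\beta/(2\beta+d)}$, so that $T\eps_T^2=\eps_T^{-d/\beta}=T^{d/(2\beta+d)}$.

\smallskip\noindent\textbf{Step 1: One dictionary for all smoothness levels.}
For integers $j\ge0$ and $N\ge1$, divide $[0,1]^d$ into $N^d$ congruent cubes. Consider the functions that on each cube are polynomials of degree at most $j$, expanded at the center, with coefficients in $T^{-1}\mathbb Z\cap[-T,T]$. Clip them to $[-1,1]$, and spread the weight $2^{-j-2}/(N(N+1))$ evenly over them. Give the remaining weight $\frac12$ to the zero function.

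The family indexed by $(j,N)$ has at most $(2T^2+1)^{N^d\binom{j+d}{d}}$ members. For $j=\lceil\beta\rceil-1$ and $T\ge L_H$, Taylor's theorem shows that one of them is within $C(N^{-\beta}+1/T)$ of $m$. Hence, for large $T$,
\begin{equation}\label{eq:entropy}
 H(\eps)\lesssim\eps^{-d/\beta}\qquad\text{for all }\eps\in[T^{-1/2},1].
\end{equation}
This dictionary depends only on $d$ and $T$.

\smallskip\noindent\textbf{Step 2: Full feedback, context-independent noise.}
Apply \eqref{eq:common} with $n=T/2$ and $\eps=\eps_T$. This gives $R_T\lesssim T^{1-2/q}+T^{d/(2\beta+d)}$.

\smallskip\noindent\textbf{Step 3: Two bits, constant seller share.}
Let $\cG$ be the constants, and take $\omega=0$. Then $\Psi_x(0)=(1-\gamma)\tau$ is constant, so again $\rho=0$. There may be no curvature, so we use chaining instead.

For each level $j=0,\dots,\lceil\log_2T\rceil$, put $s_j=3\cdot2^{-j}$ and run a copy of the rule of Lemma~\ref{lem:prod}. Its experts are the pairs $(f,f')$ of dictionary elements. The pair $(f,f')$ predicts $\clip_{s_j}(f(x_t)-f'(x_t))$, has weight $\pi_f\pi_{f'}$, and has learning rate
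\[
 \eta_{f,f'}=\frac{\min\{1,\sqrt{H_{f,f'}/T}\}}{12s_j},\qquad H_{f,f'}=1+\log\frac1{\pi_f\pi_{f'}}.
\]
Every copy receives $y_t$. The price learner outputs the sum $u_t$ of their predictions, so $|u_t|\le6$. Since $|y_t|\le3$, the regret of level $j$ against $(f,f')$ is at most $15s_j\sqrt{TH_{f,f'}}$. This follows from Lemma~\ref{lem:prod} if $H_{f,f'}\le T$, and from the trivial bound $6s_jT$ otherwise.

Choose $J$ with $\eps_T\le2^{-J}<2\eps_T$. Let $f_j$ attain $H(2^{-j})$ for $0\le j\le J$, and let $f_{-1}=0$. Then $\|f_j-f_{j-1}\|_\infty\le s_j$ and $H_{f_j,f_{j-1}}\le2H(2^{-j})$. Compare level $j$ with $(f_j,f_{j-1})$ if $j\le J$, and with $(0,0)$ if $j>J$. These comparators sum to $f_J$. By \eqref{eq:entropy},
\[
 \sum_ty_t(u_t-f_J(x_t))\lesssim\sqrt T\sum_{j=0}^J2^{-j(1-d/(2\beta))}
 \lesssim\sqrt T+\sqrt T\,\eps_T^{1-d/(2\beta)}=\sqrt T+T\eps_T^2.
\]
Insert this in \eqref{eq:key} with $f=f_J$, and use \eqref{eq:conv} and \eqref{eq:split}. Since $\sqrt T\le n+T/n\le n+Tn^{-2/q}$, we get
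\begin{equation}\label{eq:chain}
 R_T\lesssim n+Tn^{-2/q}+T^{d/(2\beta+d)}\qquad\text{for every }n\in[1,T/2].
\end{equation}
The choice $n=\frac12T^{q/(q+2)}$ completes the upper bounds of Theorem~\ref{thm:nonparam}.

\smallskip\noindent\textbf{Step 4: Theorem~\ref{thm:share} when $\alpha\ge\beta$.}
If $\bar\alpha=\infty$, let $\cG$ be the constants. Otherwise, let $\cG$ be the piecewise polynomials of degree at most $\lceil\bar\alpha\rceil-1$ on $N^d$ cubes, where $N=\lceil n^{1/(q\bar\alpha+d)}\rceil$. For large $n$ we have $D\le n$ and $Q\lesssim Tn^{-2/\kappa}$. Every function in $\cH^{\bar\alpha}$ is within $Cn^{-1/\kappa}$ of $\cG$ in the supremum norm.

Take $\omega=0$ and $\Lambda\ge1/c_0$. For $|\delta|\le2$, Assumption~\ref{ass:reg} gives
\[
 \delta(\Psi_x(\delta)-\Psi_x(0))\ge\frac{|\delta|\min\{|\delta|,1/\Lambda\}}{2\Lambda}\ge\frac{\delta^2}{4\Lambda^2}.
\]
So \eqref{eq:curv} holds with $\mu=1/(4\Lambda^2)$. Let $\bar\tau$ be $1-\gamma$ times a best approximation of $\tau$ from $\cG$. Then $\|\bar\tau\|_\infty\le2$ and $\rho\lesssim n^{-1/\kappa}$. Now \eqref{eq:fast} and \eqref{eq:entropy} give
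\begin{equation}\label{eq:share}
 \cE\lesssim Tn^{-2/\kappa}+T^{d/(2\beta+d)}.
\end{equation}
Take $n=T/2$ under full feedback, and $n=\frac12T^{\kappa/(\kappa+2)}$ under two-bit feedback.

\smallskip\noindent\textbf{Step 5: Theorem~\ref{thm:share} when $\alpha<\beta$.}
Here $\bar\alpha=\beta$, and we fit $m$ directly in the space $\cG$ of Step~4. Run the algorithm with $u_t=\vartheta_t^\top\psi_t$ and with $y_t$ replaced by $0$. The bounds \eqref{eq:bias} and \eqref{eq:dual} remain valid, since they used only $|u_t|\le6$ and $\E_ty_t^2\le12$.

Let $\bar\tau$ be a best approximation of $m$ from $\cG$, and put $c_t=\bar\tau(x_t)-m(x_t)$. Then $\delta_t=e_t+c_t$ and
\[
 \E_t\Bigl[h_te_t-\frac\lambda2e_t^2\Bigr]=(e_t+c_t+b_t)e_t-\frac\lambda2e_t^2\ge\frac14e_t^2-(c_t+b_t)^2.
\]
Hence $\cE\le L\,\E\sum_t\delta_t^2\lesssim Tn^{-2/\kappa}$. So \eqref{eq:share} holds again, and the same choices of $n$ finish the proof. \qed

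\section{Lower Bounds}\label{sec:lower}

Each rate is a sum of two terms, and we prove them separately. Both constructions use the same design.

Contexts are i.i.d. Their support is divided into $K$ cells of equal probability, and cell $j$ contains a \emph{core} of probability $\varrho/K$. A function $\chi_j$ with values in $[0,1]$ equals $1$ on core $j$ and vanishes outside cell $j$. For $\theta\in\{0,1\}^K$ and $\eps\le1/8$, the market value is $m_\theta=\eps\sum_j\theta_j\chi_j$. We use three versions of this design.
\begin{itemize}
\item \emph{Constant.} Here $K=\varrho=1$ and $\chi_1\equiv1$. Contexts are uniform on $[0,1]^d$, or equal to the first basis vector in the linear model.
\item \emph{Linear.} Contexts are uniform on the standard basis of $\R^d$, and $\phi=\eps\theta$. Here $K=d$ and $\varrho=1$.
\item \emph{H\"older.} Contexts are uniform on $[0,1]^d$, and the cells are $K=N^d$ congruent cubes. The $\chi_j$ are rescaled copies of one smooth bump that is supported in the open cube and equals $1$ on the concentric cube of half the side. Here $\varrho=2^{-d}$. For $b\in(0,\infty)$, we have $m_\theta\in\cH^b$ whenever $\eps\le c(b,d)N^{-b}$.
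\end{itemize}
Let $\theta^{(j)}$ be $\theta$ with bit $j$ flipped. For a fixed algorithm, let $\PP_\theta$ be the law of its randomization and observations. Let $\bar R$ be its regret averaged over $\theta$, and let $\overline{\TV}$ be the average of $\TV(\PP_\theta,\PP_{\theta^{(j)}})$ over $\theta$ and $j$.

\begin{lemma}[Assouad reduction]\label{lem:assouad}
Suppose that for all $\theta$ and $j$, at every context in core $j$, the regrets of any price under $\theta$ and $\theta^{(j)}$ sum to at least $\Gamma$. If $\overline{\TV}\le\frac12$, then $\bar R\ge\varrho\Gamma T/4$.
\end{lemma}

\begin{proof}
The context $x_t$ is independent of the past. Given $x_t=x$ in core $j$, the price is a function of the randomization and the past observations. Integrating against the minimum of their two laws shows that the expected regrets of round $t$ under $\theta$ and $\theta^{(j)}$ sum to at least $\Gamma(1-\TV(\PP_\theta,\PP_{\theta^{(j)}}))$. Average over $\theta$, integrate over the cores, and sum over $t$. This gives $\bar R\ge\frac12\varrho\Gamma T(1-\overline{\TV})$.
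\end{proof}

\begin{proposition}[The cost of the tails]\label{prop:tail}
In the class of Theorem~\ref{thm:share}, $\Rf=\Omega(T^{1-2/\kappa})$ and $\Rb=\Omega(T^{1-2/(\kappa+2)})$. The same bounds hold with $\kappa=q$ in the classes of Theorems~\ref{thm:param} and~\ref{thm:nonparam}.
\end{proposition}

\begin{proof}
\textbf{Step 1 (Instances).}
Put $a=\eps^{-1/(p-1)}\ge8$ and $w(x)=m_\theta(x)/a\le\eps^q\le1/64$. At context $x$, draw the two valuations independently from
\[
 \Unif[-1,1]+w(x)\bigl(\Unif[a+\tfrac12,a+1]-\Unif[\tfrac12,1]\bigr).
\]
This is a probability law with mean $m_\theta(x)$. Its density is at most $\frac12$, and equals $\frac12$ on $[-1,\frac12]$. Its $p$-th central moment is at most $(9/8)^p(1+w(x)a^p)\le2(9/8)^p\le3^p$. So Assumptions~\ref{ass:noise} and~\ref{ass:reg} hold, and the seller share is $\tau=(1+m_\theta)/2$.

If $\kappa>q$, use the H\"older design with $\eps=cN^{-\bar\alpha}$. For small $c$, we have $m_\theta\in\cH^\beta$ and $\tau\in\cH^\alpha$. If $\kappa=q$, use the constant design; each of its two instances then has context-independent noise. In both cases $K\eps^{-q}\asymp\eps^{-\kappa}$.

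By Lemma~\ref{lem:regret}, $r_x(\delta)\ge\frac12\min\{|\delta|,\frac14\}^2$. Thus Lemma~\ref{lem:assouad} applies with $\Gamma=\eps^2/8$, and every price above $\frac12$ has regret at least $1/32$.

\smallskip\noindent\textbf{Step 2 (Information).}
Under full feedback, call every round \emph{informative}. Under two-bit feedback, call a round informative if $P_t>\frac12$; in the other rounds the bits have the same law in all instances. Let $n_j$ count the informative rounds in cell $j$, and let $\bar n$ be the average over $\theta$ of $\E_\theta\sum_jn_j$.

The density ratio of $\Unif[-1,1]$ to the perturbed law is at most $1/(1-4\eps^q)$, so the corresponding divergence is at most $8\eps^q$. By data processing and the chain rule, whenever $\theta_j=0$,
\begin{equation}\label{eq:kltail}
 \KL(\PP_\theta\,\|\,\PP_{\theta^{(j)}})\le16\,\eps^q\,\E_\theta n_j.
\end{equation}
The average of the right side over the pairs $(\theta,j)$ with $\theta_j=0$ is at most $32\eps^q\bar n/K$. By Pinsker's and Jensen's inequalities, $\overline{\TV}\le(16\eps^q\bar n/K)^{1/2}$. Lemma~\ref{lem:assouad} now shows that
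\[
 \bar n>K\eps^{-q}/64\qquad\text{or}\qquad\bar R\ge\varrho T\eps^2/32.
\]

\smallskip\noindent\textbf{Step 3 (Optimization).}
Under full feedback, $\bar n=T$. Choose $\eps\asymp T^{-1/\kappa}$ small enough to exclude the first alternative. Under two-bit feedback, $\bar R\ge\bar n/32$, so $\bar R=\Omega(\min\{\eps^{-\kappa},T\eps^2\})$. Choose $\eps\asymp T^{-1/(\kappa+2)}$.
\end{proof}

\begin{proposition}[The cost of the market value]\label{prop:shape}
Under either kind of feedback, the minimax regret is $\Omega(T^{d/(2\beta+d)})$ in the classes of Theorems~\ref{thm:nonparam} and~\ref{thm:share}. In the class of Theorem~\ref{thm:param}, $\Rf=\Omega(d)$ and $\Rb=\Omega(d^{2/3}T^{1/3})$. These bounds hold even for bounded, symmetric, context-independent noise whose law is known.
\end{proposition}

\begin{proof}
\textbf{Step 1 (Instances).}
For $\mu\in(0,1]$, give both noises the density
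\[
 \varphi_\mu(s)=\mu\cos^2(\pi s/2)\,\ind\{|s|\le1\}+2(1-\mu)\sin^2(2\pi s)\,\ind\{\tfrac12\le|s|\le1\}.
\]
It is symmetric, at most $2$, and at least $\mu/2$ on $[-\frac12,\frac12]$. Hence Lemma~\ref{lem:assouad} applies with $\Gamma=\mu\eps^2/8$. For $\mu=1$, Assumption~\ref{ass:reg} holds as well.

At a context in cell $j$, let $f_0$ and $f_1$ be the valuation densities for $\theta_j=0$ and $\theta_j=1$. They are translates of $\varphi_\mu$, at most $\eps$ apart. Let $\QQ_{\theta,j}$ be defined like $\PP_\theta$, except that valuations in cell $j$ are drawn independently from $\bar f=(f_0+f_1)/2$. Then $\QQ_{\theta,j}=\QQ_{\theta^{(j)},j}$. Let $\overline{\KL}$ be the average of $\KL(\PP_\theta\|\QQ_{\theta,j})$ over $\theta$ and $j$. By the triangle inequality and the inequalities of Pinsker and Jensen, $\overline{\TV}\le(2\overline{\KL})^{1/2}$. So
\begin{equation}\label{eq:shape}
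 \overline{\KL}\le\tfrac18\quad\Longrightarrow\quad\bar R\ge\varrho\mu T\eps^2/32.
\end{equation}
Bounding the divergence by the $\chi^2$ divergence, for $i\in\{0,1\}$,
\begin{equation}\label{eq:hell}
 \KL(f_i\|\bar f)\le\int\frac{(f_0-f_1)^2}{2(f_0+f_1)}\le\int\bigl(\sqrt{f_0}-\sqrt{f_1}\bigr)^2\le C\eps^2.
\end{equation}
Here $C$ is absolute: the squared Hellinger distance is jointly convex, and each of the two components of $\varphi_\mu$ has a Lipschitz square root with compact support.

\smallskip\noindent\textbf{Step 2 (Full feedback).}
Take $\mu=1$. By \eqref{eq:hell} and the chain rule, $\overline{\KL}\le2CT\eps^2/K$. In the H\"older design, take $N=\lceil T^{1/(2\beta+d)}\rceil$ and $\eps=cN^{-\beta}$. In the linear design, take $\eps=c\sqrt{d/T}$. For small $c$, \eqref{eq:shape} gives $\Omega(T^{d/(2\beta+d)})$ and $\Omega(d)$, respectively. These bounds also apply to two-bit algorithms.

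\smallskip\noindent\textbf{Step 3 (Two bits: information must be paid for).}
Use the linear design with $\mu=\eps^2$. Write $F$ and $r$ for the distribution function and the regret function of $\varphi_\mu$. We claim that a round in cell $j$ with pricing error $\delta$ contributes at most
\begin{equation}\label{eq:pay}
 C\eps^2\bigl(\eps^4+r(\delta)\bigr)
\end{equation}
to $\KL(\PP_\theta\|\QQ_{\theta,j})$, for an absolute constant $C$. Put $z=(|\delta|-\frac12)_+$. By Lemma~\ref{lem:regret},
\[
 r(\delta)\ge2(1-\mu)\int_0^{\min\{z,1/8\}}\sin^2(2\pi v)\,dv\ge c\min\{z,\tfrac18\}^3.
\]
If $z\ge\frac18$, the claim follows from \eqref{eq:hell} and data processing.

Let $z<\frac18$. Each bit has mean $F(\delta)$ under $\PP_\theta$, and mean $\frac12(F(\delta)+F(\delta'))$ under $\QQ_{\theta,j}$, where $|\delta'-\delta|=\eps$. Both $\delta$ and $\delta'$ lie in $[-\frac34,\frac34]$, where $\frac18\le F\le\frac78$. Between them, $\varphi_\mu\le\eps^2+8\pi^2(z+\eps)^2$. So the two means differ by at most $C\eps(\eps^2+z^2)$, and the divergence is at most $C\eps^2(\eps^4+z^4)$. Since $z^4\le z^3\le r(\delta)/c$, this proves \eqref{eq:pay}.

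Summing \eqref{eq:pay} over rounds and cells gives $\overline{\KL}\le C\eps^2(T\eps^4+\bar R)/d$. Take $\eps=c'(d/T)^{1/6}$ with $c'$ a small absolute constant. If $\bar R\le T\eps^4$, then $\overline{\KL}\le2Cc'^6\le\frac18$, and \eqref{eq:shape} gives $\bar R\ge T\eps^4/32$. In either case $\bar R=\Omega(T\eps^4)=\Omega(d^{2/3}T^{1/3})$.
\end{proof}

\noindent The two propositions complete the proofs of Theorems~\ref{thm:param}--\ref{thm:share}.

\section{Parameter-Free Adaptivity}\label{sec:adapt}

The truncation rule adapts to $p$, and the dictionary adapts to $\beta$. The remaining choice is the exploration budget $n$. Under full feedback exploration is only simulated, so the largest budget is free. Under two-bit feedback it must be paid for, and the data cannot tell the broker how much is needed.

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
\emph{Parts (i) and (ii).} The algorithms in Steps~2 and~3 of Section~\ref{sec:nonparam} use only $d$, $T$, $n$ and $\Lambda$. Set $\Lambda=\max\{4,\log T\}$. For each fixed class and all large $T$, this is at least $\max\{L,\sigma\}$, and the factor hidden in $\lesssim$ is polylogarithmic. Step~2 then gives (i), and \eqref{eq:chain} gives (ii).

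\emph{Part (iii).} Fix an algorithm. Let $R^0$ be its regret when contexts are uniform, $m\equiv0$, and both noises are $\Unif[-1,1]$. This instance belongs to every nondegenerate class. Its per-round regret is at most $\frac12$, so $n:=\max\{1,R^0\}$ lies in $[1,T/2]$.

Now fix $p$, and take the constant design of Proposition~\ref{prop:tail} with $\eps=n^{-1/q}/32$. The instance $\theta=0$ is the one just described. Let $R^1$ be the regret for $\theta=1$. Under $\theta=0$, the expected number of informative rounds is at most $32n$. By \eqref{eq:kltail}, $\KL(\PP_0\|\PP_1)\le512\,n\eps^q\le\frac12$. Pinsker's inequality and Lemma~\ref{lem:assouad} give
\[
 \max\{R^0,R^1\}\ge T\eps^2/32=2^{-15}\,Tn^{-2/q}.
\]
The worst-case regret is also at least $R^0$, and $n\le R^0+1\le R^0+Tn^{-2/q}$. So it is $\Omega(n+Tn^{-2/q})$. Proposition~\ref{prop:shape} supplies the third term of $\Phi_n$.
\end{proof}

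\begin{remark}[The size of the price]
Suppose that a two-bit algorithm has regret $\Otil(\sqrt T)$ on the single bounded instance above. Then for every $p\in(1,2)$ its worst-case regret is at least $T^{1/p}$ up to logarithmic factors, even for constant market values. A broker who knows $p$ pays only $T^{p/(3p-2)}$ for such market values. At $p=3/2$ the two exponents are $2/3$ and $3/5$. Together with part~(i), this proves within one model the separation that \cite{zhao} drew between full-feedback trade and bandits.
\end{remark}

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Established:} the minimax regret, up to logarithmic factors and under both kinds of feedback, for linear and H\"older market values with context-independent noise; the same for H\"older market values with regular context-dependent noise, at every smoothness of the seller share; and the frontier of adaptation for context-independent noise.
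\textbf{Remaining:} the dictionary learners are not computationally efficient. We have not optimized the logarithmic factors or the dependence on $L$ and $\sigma$. That dependence is polynomial when an upper bound $\Lambda$ is supplied, whereas the parameter-free guarantee takes effect only once $\log T\ge\max\{L,\sigma\}$.

\smallskip\noindent\textbf{Open questions.}
\textbf{(Q1)}~What are the rates in Theorem~\ref{thm:share} without Assumption~\ref{ass:reg}? The term $\rho\,\E\sum_t|\delta_t|$ in \eqref{eq:key} can then no longer be absorbed.
\textbf{(Q2)}~What is the frontier of adaptation when the smoothness $\alpha$ of the seller share is also unknown?
\textbf{(Q3)}~Can all the rates be attained without logarithmic losses when $p<2$?

\appendix
\section{Two Online Learning Lemmas}\label{app:online}

Both lemmas are deterministic and known. The first is the analysis of the online Newton step~\cite{hak}, and the second is the multi-rate Prod bound~\cite{gse}. We prove them in the forms used above.

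\begin{lemma}[Projected Newton steps]\label{lem:ons}
Consider the update of $\vartheta_t$ in Section~\ref{sec:param}, with arbitrary real numbers $h_t$. For $\vartheta\in\mathcal K$, put $e_t=(\vartheta_t-\vartheta)^\top\psi_t$ and $w_t=\psi_t^\top M_t^{-1}\psi_t$. Then
\[
 \sum_{t=1}^T\Bigl(h_te_t-\frac\lambda2e_t^2\Bigr)\le2\lambda D+\frac1{2\lambda}\sum_{t=1}^Tw_th_t^2,
 \qquad\sum_{t=1}^Tw_t\le D\log(1+T).
\]
\end{lemma}

\begin{proof}
Projection onto the closed convex set $\mathcal K$ does not increase the distance to $\vartheta$. Since $M_t=M_{t-1}+\psi_t\psi_t^\top$,
\[
 \|\vartheta_{t+1}-\vartheta\|_{M_t}^2\le\|\vartheta_t-\vartheta\|_{M_{t-1}}^2+e_t^2-\frac2\lambda h_te_t+\frac{w_th_t^2}{\lambda^2}.
\]
Sum over $t$, multiply by $\lambda/2$, and use $\|\vartheta\|_2^2\le4D$. This gives the first bound.

For the second, $w_t=1-\det M_{t-1}/\det M_t\le\log(\det M_t/\det M_{t-1})$, so $\sum_tw_t\le\log\det M_T$. The trace of $M_T$ is at most $D(1+T)$, so $\det M_T\le(1+T)^D$.
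\end{proof}

\begin{lemma}[Prod with individual learning rates]\label{lem:prod}
Suppose that countably many experts make predictions $v_{t,i}\in[-s,s]$, and that $|y_t|\le Y$. Give expert $i$ a weight $\pi_{1,i}>0$ and a learning rate $\eta_i\in(0,1/(4sY)]$, with $\sum_i\pi_{1,i}\le1$. Define
\[
 u_t=\frac{\sum_i\eta_i\pi_{t,i}v_{t,i}}{\sum_i\eta_i\pi_{t,i}},\qquad
 \pi_{t+1,i}=\pi_{t,i}\bigl(1+\eta_iy_t(u_t-v_{t,i})\bigr).
\]
Then $|u_t|\le s$ and, for every $i$,
\[
 \sum_{t=1}^Ty_t(u_t-v_{t,i})\le\frac{\log(1/\pi_{1,i})}{\eta_i}+\eta_i\sum_{t=1}^Ty_t^2(u_t-v_{t,i})^2.
\]
\end{lemma}

\begin{proof}
By induction, the weights are positive, $u_t$ is an average of the predictions, and $z_{t,i}:=\eta_iy_t(u_t-v_{t,i})$ lies in $[-\frac12,\frac12]$. The definition of $u_t$ gives $\sum_i\pi_{t,i}z_{t,i}=0$. So the total weight never changes, and $\pi_{T+1,i}\le1$. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we get $\sum_t(z_{t,i}-z_{t,i}^2)\le\log(1/\pi_{1,i})$. Divide by $\eta_i$.
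\end{proof}

\end{document}
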